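\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Inference for censored and truncated insurance losses with proportionally many covariates: a thinning approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The score-based weighted likelihood estimator (SWLE) of Fung (2022) is asymptotically normal for censored and truncated generalized linear models (GLM) when the number $P$ of covariates is fixed. For canonical links, which include log-normal regression, we obtain root-$n$ normal inference when $P$ is proportional to the sample size $n$. The control covariates are arbitrary, their coefficients need not be sparse, and the dispersion is unknown. The weight function is used as a probability of retaining a record. This leads to an estimator and standard errors in closed form, with limited sensitivity to outlying losses. The method works as long as $P/n$ stays below the expected fraction of uncensored records. We prove that this constant is sharp: at or above it, there are controls for which no estimator is root-$n$ consistent. The link condition cannot be dropped, since for the Gamma GLM with log link the corresponding threshold is zero.
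\end{abstract}

\section{Introduction}
Claim severity data used in ratemaking have two features that are hard to handle together. Deductibles truncate small losses and policy limits censor large ones, so that even log-normal regression becomes a nonlinear model. Also, rating factors such as postal code and vehicle model have many levels. The number $P$ of coefficients can then be a sizeable fraction of the number $n$ of claims, although only a few coefficients and the dispersion may be of direct interest.

\citet{fung} treats the first feature with the score-based weighted likelihood estimator (SWLE) for the generalized linear model (GLM). His main result (Theorem 1, extended to censored and truncated data in Theorem 5) is that the weighted score equations have a root that is root-$n$ consistent and asymptotically normal. There $P$ is fixed, and uniqueness of the root is asserted only for complete data and a canonical link. The conclusion fails when $P/n\to\kappa>0$ because of the incidental parameter problem \citep{ns}. For example, with a flat weight and complete normal data, the estimated dispersion tends to $1-\kappa$ times its true value.

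Bias corrections enlarge the admissible range of $P$. \citet{lin} show that the jackknife gives root-$n$ inference for Z-estimators when $P^{3/2}/n\to0$, up to logarithms. \citet{ck} reach $P\log^2n=o(n)$ for certain smooth functionals of a mean, including least squares projection parameters. In the proportional regime, \citet{sc} treat logistic regression with Gaussian covariates, while \citet{cjn} and \citet{kss} allow general controls in linear models with complete data. For truncated regression, \citet{dgtz} bound the Euclidean error of the whole coefficient vector.

The closest work on censoring concerns short panels. \citet{honore} eliminates one intercept per unit from censored and truncated regressions, without specifying the error law. \citet{bonhomme} derives moment conditions free of individual effects in parametric panels, including censored normal models with random coefficients. Both use the division of the sample into small independent blocks with separate nuisance parameters, which crossed rating factors and dense controls do not provide. To our knowledge, no root-$n$ consistent estimator has been available for arbitrary controls with $P$ proportional to $n$, even in the censored normal model. This paper makes three contributions.

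Firstly, we construct such an estimator for censored and truncated GLMs with canonical link, and prove that it is asymptotically normal with explicit standard errors (Theorem \ref{thm:main}). For covariates of interest that vary freely given the controls, the only restriction on the dimension is
\begin{equation}\label{eq:threshold}
P\le E[\text{number of uncensored records}]-\epsilon n\qquad\text{for some fixed }\epsilon>0
\end{equation}
(Corollary \ref{cor:main}). Under truncation alone, every $\kappa<1$ is allowed. The estimator solves a linear system, so there is no choice among roots.

Secondly, we show that (\ref{eq:threshold}) cannot be improved by any estimator, and that the threshold drops to zero for the Gamma GLM with log link (Theorem \ref{thm:lower}).

Thirdly, we give counterparts in this regime of two further properties of the SWLE: limited sensitivity to outlying losses (Theorem \ref{thm:robust}) and a Wald diagnostic (Corollary \ref{cor:wald}).

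Several ingredients are known. The transformed density is that of \citet{fung}. Integration by parts in exponential families goes back to \citet{hudson} and \citet{stein}; see \citet{bz} for its second-order form. \citet{amemiya} uses related moment identities for truncated regression, and weights that vanish at a boundary are standard in score matching \citep{hyv,yds}. \citet{fh} tilt a GLM by response-dependent subsampling, and \citet{ilps} stabilize algorithms by random thresholds. Our observation is that using the weight for subsampling turns the censored and truncated GLM into an exact linear model, from which any controls can be projected out. The lower bound follows the zero-information strategy of \citet{chamberlain}, with a new completeness lemma.

Section \ref{sec:glm} describes the model. Section \ref{sec:tse} presents the estimator and its properties, Section \ref{sec:diag} the diagnostic, and Section \ref{sec:lower} the lower bounds. Section \ref{sec:end} discusses limitations. Regularity conditions and proofs are in the appendices.

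\section{Generalized linear model with censoring and truncation}\label{sec:glm}
Given the covariates and the policy terms, the (transformed) losses are independent. Before truncation, loss $i$ has density
\begin{equation}\label{eq:glm}
f_i(y)=\exp\left\{\frac{\theta_iy-A(\theta_i)}{\phi}+\Big(\frac1\phi-c_0\Big)g(y)+a(y)+b(\phi)\right\}
\end{equation}
on an open interval $\mathcal Y$. This is the class considered by \citet{fung}. The loss $Y_i$ is drawn from $f_i$ conditioned on a truncation interval $\mathcal T_i$. If $Y_i$ lies in a known region $\mathcal U_i\subseteq\mathcal T_i$, it is recorded, and we call the record \emph{exact}. Otherwise only a censoring interval containing it is recorded. Put $p_i=\Pr(Y_i\in\mathcal U_i)$.

Except in Section \ref{sec:lower}, the link is canonical:
\[
\theta_i=x_i^T\beta=v_i^T\tau+z_i^T\gamma,\qquad \tau\in\mathbb R^q,\quad\gamma\in\mathbb R^{P-q}.
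\]
The parameter of interest is $\Psi=(\tau,\phi)$, with $q$ fixed. We write $\rho=1/\phi$, and $V$ and $Z$ for the matrices with rows $v_i^T$ and $z_i^T$. The control matrix $Z$ need not have full rank. The choice $q=P$ gives the classical problem.

The design, the policy terms and the parameters may all change with $n$. Since our results hold along all sequences satisfying the conditions, they are uniform. The letters $c,C$ denote positive constants that do not depend on $n$, and $|\cdot|$ is the Euclidean norm.

\section{Thinned score estimation for GLM}\label{sec:tse}

\subsection{Construction}
Choose weight functions $W_i:\mathcal Y\to[0,1]$ that vanish outside $\mathcal U_i\cap\mathcal J$, where $\mathcal J$ is a fixed compact interval, and that decrease smoothly to zero at the boundary. An SWLE weight multiplied by a taper is one possibility. Independently for each exact record, \emph{retain} it with probability $W_i(Y_i)$. Censored records are not retained. Let $S$ be the retained set. Define
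\[
G(y)=-g'(y),\qquad H_i(y)=a'(y)-c_0g'(y)+\frac{W_i'(y)}{W_i(y)}.
\]
These functions involve no unknown parameter. For $i\in S$, we write $G_i,G_i',H_i,H_i'$ for the values of $G,G',H_i,H_i'$ at $Y_i$.

\begin{lemma}\label{lem:thin}
Assume the regularity conditions of Appendix \ref{app:reg}. Given $S$, the losses $Y_i$, $i\in S$, are independent with densities $f_i^*=f_iW_i/\int f_iW_i$. The variables
\begin{equation}\label{eq:linear}
\eps_i:=-(\log f_i^*)'(Y_i)=\rho G_i-\rho v_i^T\tau-\rho z_i^T\gamma-H_i
\end{equation}
satisfy $E[\eps_ih(Y_i)\mid S]=E[h'(Y_i)\mid S]$ for every $C^1$ function $h$. In particular $E[\eps_i\mid S]=0$.
\end{lemma}

Thus the retained records obey a linear model exactly. Conditioning on $S$ is what makes this useful. A projection weighted by $W_i(Y_i)$ would be correlated with the errors, whereas the unweighted projection on the retained rows is a fixed matrix given $S$.

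\begin{example}
For the normal model, $G(y)=y$ and $H_i=W_i'/W_i$. For the Gamma GLM, $G(y)=-1/y$ and $H_i=W_i'/W_i-1/y$. For the inverse Gaussian GLM, $G(y)=-1/(2y^2)$ and $H_i=W_i'/W_i-3/(2y)$.
\end{example}

\subsection{Estimation}
For a set $S'$ of records, let $V_{S'}$ and $Z_{S'}$ consist of the corresponding rows. Let $M_{S'}$ be the orthogonal projection of $\mathbb R^{S'}$ onto the orthogonal complement of the columns of $Z_{S'}$. For $S'\subseteq S$, let $R_{S'}$ have rows $(-v_i^T,G_i)$. Let $e$ be the last coordinate vector of $\mathbb R^{q+1}$. The \emph{thinned score estimator} is computed as follows.
\begin{enumerate}
\item Draw the retained set $S$ and put $S'=S$.
\item Draw a fresh threshold uniformly from $[n^{0.45},2n^{0.45}]$. If some row of $M_{S'}R_{S'}$ has norm above it, delete the first such record from $S'$ and repeat this step. Otherwise put $M=M_{S'}$, $R=R_{S'}$ and $H=(H_i)_{i\in S'}$.
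\item Compute
\begin{equation}\label{eq:est}
\hat\Gamma=R^TMR,\qquad
\begin{pmatrix}\hat\alpha\\ \hat\rho\end{pmatrix}
=\hat\Gamma^{-1}\Big(R^TMH+e\sum_iM_{ii}G_i'\Big),\qquad
\hat\Psi=(\hat\tau,\hat\phi)=(\hat\alpha/\hat\rho,\,1/\hat\rho).
\end{equation}
\item Estimate the covariance of $\hat\Psi$ by $\hat\Sigma=\hat D\hat\Gamma^{-1}\hat\Lambda(\hat\rho)\hat\Gamma^{-1}\hat D^T$, where
\begin{equation}\label{eq:var}
\hat\Lambda(\rho)=R^TM\operatorname{diag}(\rho G_i'-H_i')MR+ee^T\sum_{i,j}M_{ij}^2G_i'G_j',\qquad
\hat D=\hat\phi\begin{pmatrix}I_q&-\hat\tau\\0&-\hat\phi\end{pmatrix}.
\end{equation}
\end{enumerate}
Step 2 deletes $O(n^{0.1})$ records. It prevents a single record from dominating the estimating equation, which an arbitrary $Z$ could otherwise cause. Neither (\ref{eq:est}) nor (\ref{eq:var}) needs an estimate of $\gamma$. If an inverse does not exist, the output may be defined arbitrarily.

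\subsection{Asymptotic properties}
The regularity conditions require smooth weights, bounded linear predictors and dispersion, and $\sum_i|v_i|^2=O(n)$. In addition, the retained records must identify $\Psi$:
\begin{itemize}
\item[(D)] There is $\delta>0$ such that, with probability tending to one, every $S'\subseteq S$ with $|S\setminus S'|\le\delta n$ satisfies $\tr M_{S'}\ge\delta n$ and $V_{S'}^TM_{S'}V_{S'}\succeq\delta nI_q$.
\end{itemize}

\begin{theorem}\label{thm:main}
Assume the regularity conditions of Appendix \ref{app:reg} and condition (D). With probability tending to one, $\hat\Gamma$ is positive definite and the eigenvalues of $n\hat\Sigma$ lie in $[c,C]$. Moreover,
\begin{equation}\label{eq:clt}
\hat\Sigma^{-1/2}(\hat\Psi-\Psi)\overset{d}{\to}\mathcal N(0,I_{q+1}).
\end{equation}
In particular, $\hat\Psi-\Psi=O_p(n^{-1/2})$.
\end{theorem}

The next lemma verifies (D) in the classical case, for continuous covariates of interest, and for discrete ones. Let $\pi_i$ be the probability, given the design, that record $i$ is retained.

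\begin{lemma}\label{lem:design}
Under the regularity conditions, (D) holds in each of the following cases, where $\epsilon>0$ is fixed.
\begin{enumerate}[label=(\alph*)]
\item $P$ is fixed, $|x_i|\le C$, and $\sum_{i:W_i\not\equiv0}x_ix_i^T\succeq cnI_P$.
\item $\sum_i\pi_i\ge P+\epsilon n$, and given $Z$ the matrix $V$ has a Lebesgue density bounded by $C^n$. In this case (D) holds conditionally on $V$, for $V$ outside a set of vanishing probability that does not depend on the parameters.
\item $\sum_i\pi_i\ge P+\epsilon n$, and the $v_i$ are independent with $|v_i|\le C$ and covariance at least $cI_q$. The controls, policy terms, weights and parameters are nonrandom.
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:main}
Assume (R1) and (R2) of Appendix \ref{app:reg}. Suppose that each $\mathcal U_i$ is an interval, that $\int_{\mathcal T_i}f_i\ge c$, and that $V$ is distributed as in Lemma \ref{lem:design}(b) or (c). If
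\[
P\le\sum_{i=1}^np_i-\epsilon n,
\]
then the conclusions of Theorem \ref{thm:main} hold for every control matrix $Z$. The weights can be chosen to depend only on $\epsilon$, the $\mathcal U_i$, the family and the bounds in the assumptions.
\end{corollary}

\begin{remark}
Let $P=q$ be fixed, and assume also the conditions of \citet[Theorem 5]{fung}, with a nonsingular expected Jacobian. One Newton step on the SWLE equations, started at $\hat\Psi$, then has the limit law given in that theorem \citep[Theorem 5.45]{vdv}. So the SWLE covariance is recovered in the classical regime by an explicit estimator.
\end{remark}

\subsection{Robustness analysis}
An outlier at which $W_i$ vanishes is never retained. Any number of prespecified records may therefore be replaced by such outliers without affecting (\ref{eq:clt}), provided (D) holds for the other records. General outliers are covered by the following analogue of the bounded influence function in \citet[Theorem 2]{fung}.

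\begin{theorem}\label{thm:robust}
Assume the conditions of Theorem \ref{thm:main}. Replace the recorded losses in a nonrandom set of $n_B=o(n)$ records by arbitrary values, independent of the other records and of the randomization. Let $r_n$ be the largest row norm of $MR$. Then, uniformly in the replaced values,
\[
|\hat\Psi-\Psi|=O_p\left(\frac1{\sqrt n}+\min\left\{(1+r_n)\frac{n_B}{n},\ \sqrt{\frac{n_B}{n}}\right\}\right).
\]
\end{theorem}

\section{Model diagnostic with thinning}\label{sec:diag}
\citet{fung} tests the GLM by comparing estimates obtained with different weights. To do so here, take a fixed number $K\ge2$ of weight systems with $\sum_kW_i^{(k)}\le1$, for example one favouring small losses and one favouring large losses. Assign each exact record to at most one group, choosing group $k$ with probability $W_i^{(k)}(Y_i)$. Compute $\hat\Psi^{(k)}$ and $\hat\Sigma^{(k)}$ from group $k$.

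\begin{corollary}\label{cor:wald}
If the GLM holds and each weight system satisfies the conditions of Theorem \ref{thm:main}, then
\[
\min_{\psi\in\mathbb R^{q+1}}\sum_{k=1}^K(\hat\Psi^{(k)}-\psi)^T[\hat\Sigma^{(k)}]^{-1}(\hat\Psi^{(k)}-\psi)\overset{d}{\to}\chi^2_{(K-1)(q+1)}.
\]
\end{corollary}

\section{Sharpness of the dimension threshold}\label{sec:lower}
Our estimator ignores the censored records, so one might expect another method to tolerate more covariates. We show that in the worst case over controls it cannot.

Let every policy have deductible $d$ and limit $\ell$, with $d<\ell$ in $\mathcal Y$. Thus $\mathcal T_i=(d,\infty)$, $\mathcal U_i=(d,\ell]$, and a loss above $\ell$ is recorded only as censored. Let $q=1$ and let $\phi$ be known. Fix an admissible value $\eta_*$ of the linear predictor, and let $p\in(0,1)$ be the probability of an exact record at $\eta_*$. For $r>0$, let $\mathcal B_n(r)$ be the set of admissible $\beta$ with $\max_i|x_i^T\beta-\eta_*|\le r$.

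\begin{theorem}\label{thm:lower}
Consider either of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The link is canonical and $\kappa\in[p,1)$. The family is normal, inverse Gaussian, or Gamma with $1/\phi$ not an integer.
\item The family is Gamma with log link, and $\kappa=0$.
\end{enumerate}
There are control matrices with $P/n\to\kappa$ and a sequence $k_n\to\infty$ such that, for every $r>0$,
\[
\liminf_{n\to\infty}\ \inf_{V\in[-1,1]^n}\ \inf_{\hat\tau}\ \sup_{\beta\in\mathcal B_n(r)}
{\Pr}_\beta\left(|\hat\tau-\tau|\ge\frac{k_n}{2\sqrt n}\right)\ge\frac12 .
\]
The inner infimum is over all estimators, including randomized ones.
\end{theorem}

To compare the two bounds, draw $V$ uniformly from $[-1,1]^n$ and condition on it. If $P/n\to\kappa<p$ and $r$ is small, Corollary \ref{cor:main} gives root-$n$ normal inference uniformly over $\mathcal B_n(r)$, even with $\phi$ unknown. Hence, for the families in (a), \emph{root-$n$ estimation is possible for all controls with $P/n\to\kappa$ if and only if $\kappa<p$}. Without the policy limit, Corollary \ref{cor:main} applies to the same designs for every $\kappa<1$, so the obstruction comes from censoring. Part (b) shows that Corollary \ref{cor:main} does not extend to general links.

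\section{Concluding remarks}\label{sec:end}
Using the weight function as a retention probability extends root-$n$ inference for censored and truncated GLMs from a fixed number of covariates to any fraction of the sample below the uncensored fraction, and this range is exact.

The results have limits. They concern a fixed number of coefficients, assume bounded linear predictors, and do not protect against contaminated covariates. The estimator is randomized, and we do not claim that its variance is minimal. Its finite-sample performance has not been studied here. The optimal variance below the threshold, the optimal rate above it, and the threshold for a Gamma law with known integer shape are not determined in this paper.

\begin{appendices}

\section{Regularity conditions}\label{app:reg}
\begin{enumerate}[label=(R\arabic*)]
\item The functions $g$ and $a$ are three times continuously differentiable on $\mathcal Y$, and $g''$ has no zero.
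\item All pairs $(\theta_i,\phi)$ lie in a fixed compact subset of the interior of the parameter space of (\ref{eq:glm}), and $\sum_i|v_i|^2\le Cn$.
\item There is a fixed compact interval $\mathcal J\subset\mathcal Y$ such that $W_i=w_i^4$, where $w_i:\mathbb R\to[0,1]$ is $C^2$, vanishes outside $\mathcal U_i\cap\mathcal J$, and satisfies $|w_i'|+|w_i''|\le C$. For each $i$, either $w_i\equiv0$ or $\max w_i\ge c$.
\end{enumerate}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:thin}}
Since $W_i$ vanishes outside $\mathcal U_i\subseteq\mathcal T_i$, we have
\[
\Pr(i\in S,\ Y_i\in dy)=W_i(y)f_i(y)\,dy\Big/\int_{\mathcal T_i}f_i.
\]
The pairs $(Y_i,1\{i\in S\})$ are independent, which gives the first claim. Differentiating $\log f_i^*$ gives (\ref{eq:linear}). The function $f_i^*$ is $C^2$ with compact support, and it vanishes with its first two derivatives wherever $w_i=0$. The last claim is therefore the identity $\int(hf_i^*)'=0$. \qed

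\medskip
We record some bounds. On $\mathcal J$ we have $c\le f_i\le C$, $|G|\le C$ and $c\le|G'|\le C$. If $w_i\not\equiv0$, then $w_i\ge c$ on an interval of length $c$. Hence $\pi_i\ge c$, $f_i^*\le Cw_i^4$, and $f_i^*\ge c$ on that interval. Write $\eps_i'=\rho G_i'-H_i'$ for the derivative of $\eps_i$ in $Y_i$. Then $|\eps_i|\le C/w_i$ and $|\eps_i'|\le C/w_i^2$. Therefore, given $S$,
\begin{equation}\label{eq:mom}
E\eps_i^4\le C,\qquad E(\eps_i')^2\le C,\qquad \Var G_i\ge c\qquad(i\in S).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}
Condition on the design and on a set $S$ having the property in (D). All bounds below are uniform in these. Put $\bar G_i=EG_i$ and $\tilde G_i=G_i-\bar G_i$, and let $\bar R$ be $R$ with $G_i$ replaced by $\bar G_i$.

\medskip\noindent\emph{Step 1: the deletions can be made independent of the losses.}
Run the deletion procedure with $\bar R$ in place of $R$, using the same thresholds, and call the final set $S^\circ$. The residual sum of squares $\|M_{S'}\bar R_{S'}\|_F^2$ is initially at most $Cn$. Each deletion lowers it by at least $n^{0.9}$, as one sees by keeping the old least squares coefficients. So there are at most $Cn^{0.1}$ rounds.

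The sets visited in this run do not depend on the losses, and the rows of a projection have norm at most one. By Hoeffding's inequality and a union bound, all entries of $M_{S'}\tilde G_{S'}$ in all rounds are at most $\log n$ in absolute value, except with probability $Cn^2e^{-c\log^2n}$.

In each round, at most $Cn^{0.1}$ rows of $M_{S'}\bar R_{S'}$ have norm above $n^{0.45}/2$. The fresh threshold is within $\log n$ of one of these norms with probability at most $Cn^{-0.35}\log n$. Outside these exceptional events, the two runs make the same decisions, by induction on the round. Hence the algorithm ends at $S^\circ$ with probability $1-O(n^{-1/4}\log n)$.

It suffices to study the estimator computed from $S^\circ$. Condition also on the thresholds. Now $M=M_{S^\circ}$ is a fixed projection, and Lemma \ref{lem:thin} still applies. From here on, vectors and matrices are restricted to $S^\circ$. For large $n$ we have $\tr M\ge\delta n$ and $V^TMV\succeq\delta nI_q$.

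Let $\lambda=(\lambda_1,\lambda_0)\in\mathbb R^q\times\mathbb R$ be a unit vector, which may depend on $n$. Put
\[
u=M\bar R\lambda,\qquad F=MR\lambda=u+\lambda_0M\tilde G .
\]
The stopping rule gives $\max_i|u_i|\le2n^{0.45}$. Also $\sqrt{\delta n}\,|\lambda_1|\le|MV\lambda_1|\le|u|+C|\lambda_0|\sqrt n$. Thus
\begin{equation}\label{eq:u}
|u|^2\le Cn,\qquad\sum_iu_i^4\le Cn^{1.9},\qquad|u|^2+\lambda_0^2n\ge cn .
\end{equation}

We shall use the following elementary bound. Suppose the pairs $(X_i,X_i')$ are independent and centred, with bounded fourth moments. For every fixed matrix $N$,
\begin{equation}\label{eq:bilinear}
\Var(X^TNX')\le C\|N\|_F^2,
\end{equation}
because terms belonging to different sets $\{i,j\}$ are uncorrelated.

\medskip\noindent\emph{Step 2: an exact representation.}
Put $\vartheta=(\rho\tau,\rho)$ and $\hat\vartheta=(\hat\alpha,\hat\rho)$. By (\ref{eq:linear}) and $MZ=0$, we have $M\eps=M(R\vartheta-H)$. Therefore
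\begin{equation}\label{eq:rep}
\hat\vartheta-\vartheta=-\hat\Gamma^{-1}\Xi,\qquad\Xi=R^TM\eps-e\sum_iM_{ii}G_i' .
\end{equation}
The variable $\lambda^T\hat\Gamma\lambda=|F|^2$ has mean $|u|^2+\lambda_0^2\sum_iM_{ii}\Var G_i$. Its variance is at most $Cn$ by (\ref{eq:u}) and (\ref{eq:bilinear}). With $\Gamma=E\hat\Gamma$, it follows that
\begin{equation}\label{eq:gamma}
cnI\preceq\Gamma\preceq CnI,\qquad\hat\Gamma-\Gamma=O_p(\sqrt n).
\end{equation}
Next, separating diagonal terms gives
\begin{equation}\label{eq:dec}
\lambda^T\Xi=\sum_i\zeta_i+\lambda_0\sum_{i\ne j}M_{ij}\eps_i\tilde G_j,\qquad
\zeta_i=(u_i+\lambda_0M_{ii}\tilde G_i)\eps_i-\lambda_0M_{ii}G_i' .
\end{equation}
By Lemma \ref{lem:thin}, all terms are centred. The two sums are uncorrelated, and each has variance at most $Cn$.

For a lower bound, let $h_i$ be the antiderivative of $y\mapsto u_i+\lambda_0M_{ii}(G(y)-\bar G_i)$ that vanishes at an endpoint of $\mathcal J$. Then $h_i^2\le C(u_i^2+\lambda_0^2M_{ii}^2)$ on $\mathcal J$. Since $\zeta_i=h_i'\eps_i-h_i''$, Lemma \ref{lem:thin} gives
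\[
E[\zeta_ih_i(Y_i)]=E[h_i'(Y_i)^2]=u_i^2+\lambda_0^2M_{ii}^2\Var G_i .
\]
By the Cauchy--Schwarz inequality, $E\zeta_i^2\ge c(u_i^2+\lambda_0^2M_{ii}^2)$. Moreover $\sum_iM_{ii}^2\ge(\tr M)^2/n\ge\delta^2n$. By (\ref{eq:u}), the matrix $\Lambda=E\,\Xi\Xi^T$ satisfies
\begin{equation}\label{eq:lambda}
cnI\preceq\Lambda\preceq CnI .
\end{equation}

\medskip\noindent\emph{Step 3: asymptotic normality of $\Xi$.}
Let $L$ be the strictly lower triangular part of $M$. Repeatedly halving the index set writes $L$ as a sum of at most $\lceil\log_2n\rceil$ matrices, each made of submatrices of $M$ on disjoint rows and disjoint columns. Each of these matrices has norm at most one, so $\|L\|\le\lceil\log_2n\rceil$. Also, the rows of $L$ have norm at most one.

By (\ref{eq:dec}), $\lambda^T\Xi$ is the sum of the martingale differences
\[
\xi_i=\zeta_i+\lambda_0\tilde G_i(L\eps)_i+\lambda_0\eps_i(L\tilde G)_i .
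\]
By (\ref{eq:mom}) and (\ref{eq:u}), $\sum_iE\xi_i^4\le C\sum_i(1+u_i^4)\le Cn^{1.9}$. The sum of conditional variances $\sum_iE[\xi_i^2\mid Y_j,\,j<i]$ is a constant plus a bounded number of terms of the forms
\[
t^TLX\qquad\text{and}\qquad X^TL^T\Delta LX',\qquad X,X'\in\{\eps,\tilde G\}.
\]
Here $t$ is a fixed vector with $|t_i|\le C(1+|u_i|)$, and $\Delta$ is a fixed diagonal matrix with bounded entries. Terms of the first form have variance at most $C\|L\|^2|t|^2$. Terms of the second form have variance at most $C\|L\|^2\|L\|_F^2$, by (\ref{eq:bilinear}). Both bounds are $O(n\log^2n)$.

After dividing the $\xi_i$ by $(\lambda^T\Lambda\lambda)^{1/2}$, the sum of conditional variances thus tends to one in probability, and the sum of fourth moments tends to zero. These two conditions imply a standard normal limit \citep[Chapter 3]{hh}. Since $\lambda$ may depend on $n$, the Cram\'er--Wold device gives
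\begin{equation}\label{eq:xi}
\Lambda^{-1/2}\Xi\overset{d}{\to}\mathcal N(0,I).
\end{equation}

\medskip\noindent\emph{Step 4: $\hat\Lambda(\rho)$ is unbiased for $\Lambda$.}
For a vector field $\Phi$ of the losses, put $\mathcal A\Phi=\sum_i(\Phi_i\eps_i-\partial_i\Phi_i)$. Integration by parts gives $E[h\,\mathcal A\Phi]=E\sum_i\Phi_i\partial_ih$ for $C^1$ functions $h$ and $\Phi$. The identity also holds for $h=\mathcal AF$, because $\eps_if_i^*=-(f_i^*)'$ is $C^1$ with compact support and vanishes with its derivative where $w_i=0$.

We have $\lambda^T\Xi=\mathcal AF$ and $\partial_j\mathcal AF=F_j\eps_j'+\mathcal A(\partial_jF)$. Applying the identity twice,
\[
E(\mathcal AF)^2=E\sum_jF_j\,\partial_j\mathcal AF
=E\sum_jF_j^2\eps_j'+E\sum_{i,j}\partial_jF_i\,\partial_iF_j .
\]
Since $\partial_jF_i=\lambda_0M_{ij}G_j'$, the right side is $E[\lambda^T\hat\Lambda(\rho)\lambda]$.

\medskip\noindent\emph{Step 5: consistency of the covariance estimate.}
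We use the Efron--Stein inequality. Replace $Y_j$ by an independent copy, mark the new quantities by $\dagger$, and put $t_j=\lambda_0(G_j^\dagger-G_j)$, so that $|t_j|\le C$. The sum $\sum_{i,l}M_{il}^2G_i'G_l'$ changes by at most $C$, so its variance is $O(n)$. The sum $\sum_iF_i^2\eps_i'$ changes by
\[
2t_j\sum_iM_{ij}F_i\eps_i'+t_j^2\sum_iM_{ij}^2\eps_i'+(F_j^\dagger)^2\big((\eps_j')^\dagger-\eps_j'\big).
\]
The matrices $M$ and $(M_{ij}^2)$ have norm at most one; the latter is symmetric with row sums $M_{ii}\le1$. The squares of these changes therefore sum to at most
\[
C\sum_i\Big\{(1+F_i^2)(\eps_i')^2+(F_i^\dagger)^4\big((\eps_i')^\dagger-\eps_i'\big)^2\Big\},
\]
where $\dagger$ in the $i$th term refers to replacing $Y_i$. Both $|F_i|$ and $|F_i^\dagger|$ are at most $|u_i|+C+|\sum_{l\ne i}M_{il}\tilde G_l|$. The last sum has bounded fourth moment and is independent of $Y_i$ and its copy. By (\ref{eq:mom}) and (\ref{eq:u}), the expectation of the display is at most $Cn^{1.9}$. Hence $\hat\Lambda(\rho)-\Lambda=o_p(n)$.

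By (\ref{eq:rep}), (\ref{eq:gamma}) and (\ref{eq:lambda}), $\hat\vartheta-\vartheta=O_p(n^{-1/2})$. Also $\|\hat\Lambda(\hat\rho)-\hat\Lambda(\rho)\|\le Cn|\hat\rho-\rho|$. Thus $\hat\Lambda(\hat\rho)-\Lambda=o_p(n)$.

Finally, $\tau$ is bounded, because $\delta n|\tau|^2\le|MV\tau|^2=|M\theta|^2\le Cn$. The map $(\alpha,\rho)\mapsto(\alpha/\rho,1/\rho)$ has Jacobian $\hat D$ at $\hat\vartheta$. Its Jacobian $D$ at $\vartheta$ is bounded and has a bounded inverse. Hence
\[
\hat\Psi-\Psi=-D\Gamma^{-1}\Xi+o_p(n^{-1/2}),\qquad
\hat\Sigma=D\Gamma^{-1}\Lambda\Gamma^{-1}D^T+o_p(n^{-1}).
\]
The theorem follows from (\ref{eq:gamma}), (\ref{eq:lambda}) and (\ref{eq:xi}). \qed

\subsection{Proof of Lemma \ref{lem:design} and Corollary \ref{cor:main}}
In case (a), recall that $\pi_i\ge c$ whenever $W_i\not\equiv0$. By the law of large numbers, $\sum_{i\in S}x_ix_i^T\succeq cnI$ with probability tending to one. Deleting $\delta n$ records changes this matrix by at most $C\delta n$. For small $\delta$, the lower bound therefore persists and passes to the Schur complement $V_{S'}^TM_{S'}V_{S'}$. It also forces $|S'|\ge cn$, and $\tr M_{S'}\ge|S'|-P$.

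In cases (b) and (c), Hoeffding's inequality gives $|S|\ge P+\epsilon n/2$ with probability tending to one. For $\delta\le\epsilon/4$, all sets $S'$ in (D) then satisfy $\tr M_{S'}\ge\epsilon n/4$. Since $\|V\|\le C\sqrt n$, it suffices to prove $|M_{S'}V_{S'}\lambda|^2\ge4\delta n$ for $\lambda$ in a net of the unit sphere of $\mathbb R^q$ with mesh $c\sqrt\delta$. The size of this net does not depend on $n$.

In case (b), on the set $\|V\|_F^2\le Cn$, the density of $V$ is at most $C_1^n$ times the standard Gaussian density, for a constant $C_1$. For Gaussian $V$, the variable $|M_{S'}V_{S'}\lambda|^2$ is chi-squared with $s=\tr M_{S'}$ degrees of freedom. The Chernoff bound gives $\Pr(\chi_s^2\le ts)\le(\mathrm et)^{s/2}$ for $t<1$. For small $\delta$ and each $\lambda$, the probability of failure for some $S'\subseteq\{1,\dots,n\}$ with $s\ge\epsilon n/4$ is therefore at most
\[
(2C_1)^n(16\mathrm e\delta/\epsilon)^{\epsilon n/8}.
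\]
This tends to zero for small $\delta$, and the exceptional event involves only $V$ and $Z$.

In case (c), condition on $S$ but not on $V$. The $v_i$, $i\in S$, remain independent. Since $c\le\pi_i\le1$, the conditional law of $v_i$ has density at least $c$ with respect to its original law, so its covariance is still bounded below. Hence $E|M_{S'}V_{S'}\lambda|^2\ge c\tr M_{S'}\ge c_1n$.

A convex $1$-Lipschitz function of independent, uniformly bounded variables deviates from its median by more than $t$ with probability at most $4e^{-ct^2}$ (Talagrand's inequality; see \citealp[Chapter 7]{blm}). Apply this to $|M_{S'}V_{S'}\lambda|$ as a function of the $v_i^T\lambda$. Its median is within $O(1)$ of its root mean square, so $|M_{S'}V_{S'}\lambda|^2\ge c_1n/2$ except with probability $Ce^{-c_2n}$. The constants $c_1,c_2$ do not depend on $\delta$. There are at most $(\mathrm e/\delta)^{\delta n}$ sets $S'$, and a union bound with small $\delta$ proves the lemma.

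For the corollary, let $l_i$ and $l_i'$ be the left and right endpoints of $\mathcal U_i\cap\mathcal J$. Take a smooth $\omega:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $h>0$, set
\[
w_i(y)=\omega\big((y-l_i)/h\big)\,\omega\big((l_i'-y)/h\big)
\]
if $\mathcal U_i\cap\mathcal J$ has length at least $2h$, and $w_i\equiv0$ otherwise. Then (R3) holds, and
\[
p_i-\pi_i\le C\Big(\int_{\mathcal Y\setminus\mathcal J}f_i+2h\sup_{\mathcal J}f_i\Big).
\]
By (R2), we can choose first $\mathcal J$ and then $h$ so that this is at most $\epsilon/2$ for all $i$. Lemma \ref{lem:design} and Theorem \ref{thm:main} now apply. \qed

\subsection{Proof of Theorem \ref{thm:robust} and Corollary \ref{cor:wald}}
Let $B$ be the set of replaced records. Condition on their values and on the retained set. For retained $i\in B$, put $\bar G_i=G_i$ and $\tilde G_i=0$, and define $\eps_i$ by (\ref{eq:linear}). Step 1 of the proof of Theorem \ref{thm:main} bounds the deletions and couples the two runs as before.

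Use the same retention decisions outside $B$ for the original and the contaminated sample. Then $S^\circ$ contains all but $o(n)$ of the originally retained records. Both $\tr M_{S'}$ and $V_{S'}^TM_{S'}V_{S'}$ are nondecreasing in $S'$, so the bounds in (D) hold for $S^\circ$. Since $\sum_{i\notin B}M_{ii}\ge\delta n-n_B$, (\ref{eq:gamma}) also holds.

In (\ref{eq:rep}), write $\lambda^T\Xi=\sum_i(F_i\eps_i-\lambda_0M_{ii}G_i')$. The terms with $i\notin B$ have a sum with mean zero and variance $O(n)$, as in (\ref{eq:dec}). For $i\in B$, we have $W_i\eps_i^2\le C$ whatever the recorded value. Averaging over the retention decisions gives $\sum_{i\in B\cap S}(|\eps_i|+\eps_i^2)=O_p(n_B)$. Since $|F_i|\le r_n$ and $|F|\le C\sqrt n$, the terms with $i\in B$ contribute
\[
O_p\big(\min\{(1+r_n)n_B,\sqrt{nn_B}\}\big).
\]
This proves the bound for $\hat\vartheta$. The bound tends to zero, and the map from $\vartheta$ to $\Psi$ is locally Lipschitz, so Theorem \ref{thm:robust} follows.

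For the corollary, condition on the groups. They are then independent, and the losses in group $k$ have densities proportional to $f_iW_i^{(k)}$. Apply the proof of Theorem \ref{thm:main} to each group with independent thresholds. The stacked standardized errors converge to $\mathcal N(0,I_{K(q+1)})$. Up to $o_p(1)$, the statistic is their squared distance from a subspace of dimension $q+1$ that is fixed given the groups and thresholds. \qed

\subsection{A completeness lemma}
We work in the setting of Section \ref{sec:lower}. Let $\mu$ be Lebesgue measure on $(d,\ell]$ plus a unit mass at the outcome ``censored''. Consider a block of $k$ records with linear predictors $\eta=\eta_*\mathbf 1+Z_0\gamma$, where $Z_0$ is a $k\times m$ matrix and $1\le m\le k$.
\begin{itemize}
\item In case (a), take $(Z_0)_{ij}=2^{ij}$. By the Vandermonde determinant, any $m$ rows are linearly independent.
\item In case (b), take $m=1$, and let the entries of $Z_0$ be linearly independent over the field $\mathbb Q(\rho)$.
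\end{itemize}

\begin{lemma}\label{lem:complete}
Let $\psi\in L^1(\mu^k)$ have mean zero for all $\gamma$ near $0$. In case (a), $\psi=0$ almost everywhere on the event that at most $m$ records are exact. In case (b), $\psi=0$ almost everywhere.
\end{lemma}

\begin{proof}
Put $\nu=\exp\{(\rho-c_0)g+a\}$ and $T(\theta)=\int_\ell^\infty e^{\rho\theta y}\nu(y)\,dy$. For $I\subseteq\{1,\dots,k\}$, let $\psi_I$ be the restriction of $\psi$ to the event that $I$ is the set of exact records. Define
\[
\mathcal L_I(\theta_I)=\int_{(d,\ell]^I}\psi_I(y)\prod_{i\in I}e^{\rho\theta_iy_i}\nu(y_i)\,dy,
\]
which is a constant if $I$ is empty. The domain of integration is bounded, so $\mathcal L_I$ is entire and of exponential type. Multiplying the mean of $\psi$ by the normalizing constants of the records gives
\begin{equation}\label{eq:identity}
\sum_I\mathcal L_I(\theta_I)\prod_{i\notin I}T(\theta_i)=0\qquad\text{for all $\gamma$ near $0$.}
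\end{equation}

\emph{Case (a).} Here $\theta=\eta$. Let $\gamma_0$ be close to the first coordinate vector, and put $s=Z_0\gamma_0$. The $s_i$ are positive and the $2^k$ subset sums of the $s_i^2$ are distinct, since this holds for $s_i=2^i$. Restrict (\ref{eq:identity}) to the line $\theta_i=\eta_*+ts_i$. We claim that every $\mathcal L_I$ vanishes identically on this line.

In the normal model, $T$ is entire, so the identity holds for all $t$. As $t\to+\infty$,
\[
\prod_{i\notin I}T(\theta_i)=\exp\Big\{\frac{\rho t^2}2\sum_{i\notin I}s_i^2+O(t)\Big\}.
\]
If the claim fails, choose among the nonvanishing $\mathcal L_I$ the one with the largest $\sum_{i\notin I}s_i^2$. By (\ref{eq:identity}), it is $O(e^{-ct^2})$ as $t\to+\infty$. An entire function of exponential type that decays faster than every exponential along a ray is identically zero \citep[Chapter 5]{boas}. This is a contradiction.

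In the other two families, $T(\theta)$ differs from $\exp\{\rho A(\theta)-b(\phi)\}$ by an entire function. Here $A(\theta)$ is $-\log(-\theta)$ or $-\sqrt{-2\theta}$. So $T$ continues analytically along every path avoiding $0$, and one circuit around $0$ changes it; for the Gamma family this uses $\rho\notin\mathbb Z$. The branch points $t_i=-\eta_*/s_i$ of the functions $T_i(t)=T(\eta_*+ts_i)$ are distinct, since $\eta_*<0$.

Write the identity as $Q_0+T_kQ_1=0$, where $Q_0$ and $Q_1$ do not involve $T_k$. Continue it along a loop that winds once around $t_k$ and zero times around the other $t_i$. Only $T_k$ changes, so subtraction gives $Q_1=0$, and then $Q_0=0$. Repeating the argument with $T_{k-1},\dots,T_1$ proves the claim.

Take $t=1$ and vary $\gamma_0$. The analytic function $\gamma\mapsto\mathcal L_I((\eta_*\mathbf 1+Z_0\gamma)_I)$ vanishes on an open set, hence everywhere. If $|I|\le m$, its argument ranges over all of $\mathbb R^I$. Then $\mathcal L_I\equiv0$, and $\psi_I=0$ by uniqueness of Laplace transforms.

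\emph{Case (b).} Here $\theta_i=-e^{-\eta_i}$, and $T(\theta_i)$ is a multiple of $e^{\rho\eta_i}$ plus an entire function of $e^{-\eta_i}$. As a function of $\eta\in\mathbb C^k$, the left side of (\ref{eq:identity}) is therefore an absolutely convergent series $\sum_\omega c_\omega e^{\omega^T\eta}$ over distinct vectors $\omega\in(\mathbb Z+\rho\mathbb Z)^k$.

This entire function vanishes at $\eta_*\mathbf 1+tZ_0$ for small real $t$, and hence for imaginary $t$. There it is an absolutely convergent trigonometric series, whose frequencies $\omega^TZ_0$ are distinct by the choice of $Z_0$. So every $c_\omega$ is zero. Thus $\psi$ has mean zero for all $\theta\in(-\infty,0)^k$. Regard $\psi$ as a function of the losses in $(d,\infty)^k$. Uniqueness of Laplace transforms gives $\psi=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Let $k$ be large. Take $m=\lceil\kappa k+k^{2/3}\rceil\le k$ in case (a), and $m=1$ in case (b). Let $\Pi$ be the uniform law on a ball around $0$ in $\mathbb R^m$, so small that $\max_i|(Z_0\gamma)_i|\le1/k$ on it.

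Write $\mathsf p_\eta$ for the density of a block with respect to $\mu^k$. For $\eta$ near $\eta_*\mathbf 1$, this density is bounded above and away from zero and has bounded first and second derivatives in $\eta$, with bounds depending on $k$. For bounded functions $h$ with $\int h\,d\Pi=0$, define
\[
\bar{\mathsf p}=\int\mathsf p_{\eta_*\mathbf 1+Z_0\gamma}\,d\Pi,\qquad
\sigma_i=\frac1{\bar{\mathsf p}}\int\partial_{\eta_i}\mathsf p_{\eta_*\mathbf 1+Z_0\gamma}\,d\Pi,\qquad
\mathcal Kh=\frac1{\bar{\mathsf p}}\int\mathsf p_{\eta_*\mathbf 1+Z_0\gamma}\,h(\gamma)\,d\Pi .
\]
The functions $\sigma_i$ and $\mathcal Kh$ have mean zero under $\bar{\mathsf p}$. Each $\sigma_i$ is an average of scores of a single record, so $|\sigma_i|\le C$ with $C$ independent of $k$.

\medskip\noindent\emph{Changes of the prior nearly cancel every score.}
Let $\psi_i$ be the projection of $\sigma_i$ in $L^2(\bar{\mathsf p})$ onto the orthogonal complement of the range of $\mathcal K$. The mean of $\psi_i$ under $\mathsf p_{\eta_*\mathbf 1+Z_0\gamma}$ is continuous in $\gamma$ and orthogonal to every $h$, so it is constant on the ball. The constant is zero, because $\psi_i$ has mean zero under $\bar{\mathsf p}$. Lemma \ref{lem:complete} therefore applies.

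In case (b), $\psi_i=0$. In case (a), $\psi_i$ vanishes outside the event $\mathcal E$ that more than $m$ records are exact. Given $\gamma$, the expected number of exact records is at most $pk+C\le\kappa k+C$. Hoeffding's inequality gives $\Pr(\mathcal E)\le\exp(-k^{1/3})$ for large $k$. Since $\|\psi_i\|^2=\langle\sigma_i1_{\mathcal E},\psi_i\rangle$, we obtain $\|\psi_i\|\le C\exp(-k^{1/3}/2)$.

In both cases, for large $k$ there are thus bounded centred functions $h_1,\dots,h_k$ with
\begin{equation}\label{eq:cancel}
\|\sigma_i+\mathcal Kh_i\|\le k^{-3}.
\end{equation}
For $v\in[-1,1]^k$ and $0\le\tau\le1/C_k$, with $C_k$ large enough, the measure $d\Pi_{\tau,v}=(1+\tau\sum_iv_ih_i)\,d\Pi$ is a probability. Let
\[
\mathsf q_{\tau,v}=\int\mathsf p_{\eta_*\mathbf 1+\tau v+Z_0\gamma}\,d\Pi_{\tau,v}.
\]
By Taylor's formula, after enlarging $C_k$,
\[
\Big|\frac{\mathsf q_{\tau,v}}{\bar{\mathsf p}}-1-\tau\sum_iv_i(\sigma_i+\mathcal Kh_i)\Big|\le C_k\tau^2 .
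\]
By (\ref{eq:cancel}), the chi-squared divergence satisfies, uniformly in $v$,
\begin{equation}\label{eq:chi}
\chi^2(\mathsf q_{\tau,v},\bar{\mathsf p})\le2\tau^2k^{-4}+2C_k^2\tau^4 .
\end{equation}

\medskip\noindent\emph{The full design.}
Let $k=k_n\to\infty$ so slowly that $C_k^2k^3/n\to0$, where we may assume $C_k\ge1$. Put $\tau_n=k/\sqrt n$. Split the records into $\lfloor n/k\rfloor$ blocks and fewer than $k$ remaining records. The controls consist of a common intercept and a separate copy of $Z_0$ for each block. Then $P=2+m\lfloor n/k\rfloor$, so $P/n\to\kappa$.

Fix $V\in[-1,1]^n$ and set the intercept to $\eta_*$. Consider two priors. Under the first, $\tau=0$ and the block coefficients are independent with law $\Pi$. Under the second, $\tau=\tau_n$ and they are independent with laws $\Pi_{\tau_n,v}$, where $v$ is the corresponding block of $V$. Under both, $\max_i|x_i^T\beta-\eta_*|\le1/k+\tau_n\to0$. So both are supported in $\mathcal B_n(r)$ for large $n$.

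The two marginal laws of the data are product measures. Each remaining record contributes a chi-squared divergence of at most $C\tau_n^2$. By (\ref{eq:chi}), the divergences of all factors sum to at most
\[
2k^{-3}+2C_k^2k^3/n+Ck^3/n\longrightarrow0 .
\]
Since $1+\chi^2$ is multiplicative, the total variation distance between the two laws tends to zero, uniformly in $V$.

No estimate can be within less than $\tau_n/2$ of both $0$ and $\tau_n$. The probabilities of $|\hat\tau-\tau|\ge\tau_n/2$ under the two priors therefore sum to at least $1-o(1)$. Each is at most the supremum over $\mathcal B_n(r)$, which proves the theorem. \qed

\end{appendices}
\end{document}
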